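\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\Mm}{\mathcal{M}_{\mu}}
\newcommand{\Lin}{\mathcal{L}}

\begin{document}

\title{On statistical manifolds with smooth gluing:\\
a converse to the construction of $\varphi$-families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\varphi$-families of Vigelis and Cavalcante are built by choosing a
deformed exponential $\varphi$ and using it as a parametrization. We prove a
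converse. Consider a $C^{\infty}$-Banach manifold of positive densities on a
non-atomic measure space, which is connected or contains all positive
probability densities, and in which gluing two densities along a measurable
set is a smooth operation. Assume that its inclusion in $L^{1}$ has an
injective, strongly continuous derivative, and that every tangent space
satisfies a Fatou-type inequality and has unbounded elements on every set of
positive measure. Then the manifold is parametrized by the maps
$u\mapsto\varphi(t,c(t)+u(t))$, for a single function $\varphi$, which is
unique up to affine changes of its second variable. In particular, the
differentiable structure alone determines an affine atlas and a divergence.
When the manifold contains all positive probability densities, this divergence
is non-negative exactly when $\varphi$ is convex. We also prove a version for
manifolds that consist only of probability densities, and we classify the
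connected Hilbert manifolds of this kind that are closed under gluing.
\end{abstract}

\section{Introduction}

Throughout the paper, $(T,\Sigma,\mu)$ is a $\sigma$-finite measure space
without atoms, $L^{0}$ is the space of real measurable functions modulo null
sets, and $\E[\cdot]$ stands for integration against $\mu$. We consider the sets
\[
\Mm=\{p\in L^{1}:p>0\},\qquad\Pm=\{p\in\Mm:\E[p]=1\},
\]
whose elements are called \textit{densities} and \textit{probability
densities}.

Pistone and Sempi \cite{PS} made $\Pm$ into a $C^{\infty}$-Banach manifold by
means of the exponential function; see also \cite{Gr,AJLS}. Later
constructions use a deformed exponential \cite{Na} instead, such as the
$\kappa$-exponential \cite{Pi} or a function of linear growth
\cite{Ne1,Ne2,MP}. Vigelis and Cavalcante \cite{VC} allowed a convex function
$\varphi(t,\cdot)$ that varies with the sample point $t$. Their
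\textit{$\varphi$-families} consist of the probability densities
\begin{equation}
\varphi(t,c(t)+u(t)-\psi(u)u_{0}(t)),\label{eq:family}
\end{equation}
where $u$ belongs to a Musielak--Orlicz space, $u_{0}$ is a fixed positive
function, and $\psi(u)$ is a normalizing constant. Without the normalization,
one obtains parametrizations of $\Mm$ of the form
\begin{equation}
u\mapsto\varphi(t,c(t)+u(t)).\label{eq:cone}
\end{equation}

Each of these constructions starts from a choice of coordinates which, apart
from the normalization, act on a density one value at a time. The definition
of a Banach manifold requires nothing of this kind. It is therefore natural to
ask whether \eqref{eq:family} and \eqref{eq:cone} are only a convenient
choice among many unrelated ones. We show that they follow from a property
that does not mention coordinates. The \textit{gluing} of two densities along
a set $A\in\Sigma$ is
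\[
[p,q]_{A}=p\one_{A}+q\one_{A^{c}}.
\]
Let $M\subseteq\Mm$ be a $C^{\infty}$-Banach manifold on which gluing along
each fixed set is smooth. We make three further assumptions, stated precisely
in Section~\ref{sec:local}. The inclusion $M\to L^{1}$ has an injective,
strongly continuous derivative; the tangent norms satisfy a Fatou-type
inequality; and each tangent space has unbounded elements on every set of
positive measure. Our main result, Theorem~\ref{thm:main}, says that if $M$ is
connected or contains $\Pm$, then \textit{$M$ is parametrized by the maps
\eqref{eq:cone}, for a single function $\varphi$, which is unique up to the
substitutions $s\mapsto a(t)s+b(t)$}. No metric, connection or symmetry is
assumed, and no uniformity in the set $A$ is required. Every continuously
differentiable $\varphi$-function of \cite{VC} arises in this way. Examples
show that existence can fail without the Fatou-type inequality, and uniqueness
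without the unboundedness. Manifolds of differentiable densities, such as
those of \cite{Ne3}, do not admit gluing and are outside our scope.

Under the same assumptions, the differentiable structure thus determines an
atlas whose transition maps are translations. It also follows that mixing with
a fixed density $p$ is never differentiable at $p$, and that $\Pm$ never lies
in one connected component (Corollary~\ref{cor:nogo}). For a structure given
only on $\Pm$, we recover \eqref{eq:family}, assuming in addition that the
probabilities of events are smooth functions and that the tangent spaces are
dense among the functions of integral zero (Theorem~\ref{thm:prob}). The
connected Hilbert manifolds that satisfy our assumptions and are closed under
gluing are classified by an explicit growth condition on $\varphi$
(Theorem~\ref{thm:hilbert}). Finally, if $M\supseteq\Pm$, the
$\varphi$-divergence of \cite{VC} is, up to its normalizing factor, an
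invariant of the differentiable structure. It is non-negative if and only if
$\varphi$ is convex, and then the Musielak--Orlicz structure is the coarsest
one with the given $\varphi$ (Theorem~\ref{thm:div}).

The closest earlier results that we know are the following. Chirco and Pistone
\cite{CP} treat non-parametric statistical manifolds axiomatically, with the
affine structure among the axioms. The uniqueness theorems of Chentsov type in
\cite{AJLS} concern tensors on statistical models, not the differentiable
structure. It is classical that a superposition operator of $L^{r}$, $r<\infty$,
into itself is affine as soon as it is Fr\'echet differentiable at one point;
see \cite{AZ}, which also treats more general spaces. This fact yields the
uniqueness of $\varphi$, but it applies only to coordinates already known to
act pointwise. The main task is to produce such coordinates. For this we borrow
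three ideas: Nikod\'ym's boundedness theorem \cite{DU}, the averaging of a
representation by an invariant mean \cite{Di}, and Lee's argument \cite{Lee}
that a one-form $\alpha$ with $d\theta=\alpha\wedge\theta$ is closed when
$\theta$ is sufficiently non-degenerate.

Section~\ref{sec:ideal} collects the facts on function spaces that we need,
and Section~\ref{sec:local} contains the axioms and examples. The function
$\varphi$ is constructed in Section~\ref{sec:construction}.
Sections~\ref{sec:prob}, \ref{sec:hilbert} and \ref{sec:div} treat probability
densities, Hilbert manifolds and the divergence.

\section{Ideal spaces\label{sec:ideal}}

An \textit{ideal space} is a Banach space $X\subseteq L^{0}$ such that $u\in X$
and $|v|\leq|u|$ imply $v\in X$ and $\|v\|\leq\|u\|$. A convergent sequence in
$X$ has a subsequence that converges a.e. Hence, by the Closed Graph Theorem,
any inclusion between ideal spaces is continuous. We call $X$ \textit{diffuse}
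if, for every set $A$ of positive measure, some $u\in X$ is essentially
unbounded on $A$. If $X$ is diffuse and $w\in L^{0}$ is positive, then $wX$ is
diffuse. A \textit{ball} always means an open ball centered at $0$, and
$\Lin(X,Y)$ is the space of bounded linear operators from $X$ to $Y$.

\begin{lem}\label{lem:small}
Let $X$ be diffuse, $f\in L^{0}$ and $\varepsilon>0$. Then $T$ has a countable
partition into sets $B$ such that $f\one_{B}\in X$ and
$\|f\one_{B}\|<\varepsilon$.
\end{lem}
\begin{proof}
By exhaustion, it suffices to find a non-null $B$ inside any non-null set $A$.
We may assume that $|f|\leq K$ on $A$. Take $u\in X$ unbounded on $A$. The set
$B=A\cap\{|u|>n\}$ is non-null and $\|f\one_{B}\|\leq K\|u\|/n$.
\end{proof}

In particular, a diffuse space $X$ contains a positive function $e$. A map $N$
between subsets of $L^{0}$ is \textit{local} if $N(u)=N(v)$ a.e.\ on
$\{u=v\}$. A bounded, linear, local operator $S$ from $X$ to an ideal space
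commutes with multiplication by indicator functions, and hence by all of
$L^{\infty}$. On $\{|u|\leq ne\}$ this gives $Su=uSe/e$. Thus $S$ is
multiplication by the function $w=Se/e$. If $S$ maps $X$ into itself, then
$\|w\|_{\infty}\leq\|S\|$.

The next two lemmas are versions of known results on superposition operators
(see \cite{AZ} and \cite{Po}, respectively). We prove them in the form that
will be used.

\begin{lem}\label{lem:degenerate}
Let $U$ be a ball in a diffuse space $X$, and let $F\colon U\to X$ be local,
with $F(0)=0$. If $F$ is Fr\'echet differentiable at $0$, then $F=DF(0)$ on $U$.
\end{lem}
\begin{proof}
The identity $F(u\one_{B})=F(u)\one_{B}$ passes to $DF(0)$, and so to
$R=F-DF(0)$. If $R(u)\neq0$, then $|R(u)|\geq\delta|u|>0$ on a non-null set
$A$, for some $\delta>0$. Hence $\|R(u\one_{B})\|\geq\delta\|u\one_{B}\|$ for
all $B\subseteq A$. By Lemma~\ref{lem:small}, this contradicts
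$\|R(v)\|=o(\|v\|)$.
\end{proof}

\begin{lem}\label{lem:cara}
Let $U$ be a ball in a diffuse space $X$ that contains the constants, and let
$N\colon U\to L^{1}$ be local and continuous. Then there is a function
$n\colon T\times\R\to\R$, measurable in $t$ and continuous in $s$, such that
$N(u)(t)=n(t,u(t))$ a.e., for each $u\in U$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:small}, $N$ extends to a local map $L^{0}\to L^{0}$, by
setting $N(f)=N(f\one_{B})$ on any $B$ with $f\one_{B}\in U$. If $f_{k}\to f$
uniformly, then $N(f_{k})\to N(f)$ in $L^{1}(B)$ for each such $B$. For
rational $r$, fix a representative $n(\cdot,r)$ of $N(r)$. By locality,
$N(f)=n(\cdot,f)$ whenever $f$ takes rational values.

We claim that, for a.e.\ $t$, the function $n(t,\cdot)$ is uniformly continuous
on bounded sets of rationals. Otherwise there are a non-null set $A$ and
constants $K,\varepsilon>0$ such that, for every $t\in A$ and $k\geq1$, some
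rationals $f_{k}(t),g_{k}(t)\in[-K,K]$ satisfy
\[
|f_{k}(t)-g_{k}(t)|\leq1/k,\qquad|n(t,f_{k}(t))-n(t,g_{k}(t))|\geq\varepsilon.
\]
Taking the first such pair in a fixed enumeration, and $0$ outside $A$, we get
measurable functions. Let $f=\limsup_{k}f_{k}$, and let $k_{j}(t)$ be the least
$k\geq j$ with $|f_{k}(t)-f(t)|\leq1/j$. Both $f_{k_{j}(t)}(t)$ and
$g_{k_{j}(t)}(t)$ converge uniformly to $f(t)$, while their images under $N$
stay $\varepsilon$ apart on $A$. This contradiction proves the claim.

Extend $n(t,\cdot)$ to $\R$ by continuity. Since every $u\in U$ is a uniform
limit of rational-valued functions, $N(u)=n(\cdot,u)$.
\end{proof}

The following lemma will provide an integrating factor. Denote by
$\mathcal{A}$ the Banach space of bounded, alternating, bilinear maps
$\Omega\colon X\times X\to X$ such that $\Omega(u,v)=0$ a.e.\ on $\{u=v=0\}$.

\begin{lem}\label{lem:forms}
Let $X$ be diffuse.
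\begin{itemize}
\item[\textup{(i)}] The formula $(\Lambda\beta)(u,v)=\beta(u)v-\beta(v)u$
defines an isomorphism $\Lambda$ of $\Lin(X,L^{\infty})$ onto $\mathcal{A}$.
\item[\textup{(ii)}] If a bounded bilinear map
$\gamma\colon X\times X\to L^{\infty}$ satisfies
$\gamma(u,v)z+\gamma(v,z)u+\gamma(z,u)v=0$ for all $u,v,z\in X$, then
$\gamma=0$.
\end{itemize}
\end{lem}
\begin{proof}
Fix a positive $e\in X$, and partition $T$ into sets $B$ with
$\|e\one_{B}\|<\varepsilon$. Taking $z=e\one_{B}$ in (ii), we obtain
\[
|\gamma(u,v)|e\leq\varepsilon\|\gamma\|\bigl(\|v\|\,|u|+\|u\|\,|v|\bigr)
\]
on each $B$, hence a.e. Letting $\varepsilon\to0$ proves (ii). In the same
way, $\Lambda\beta=0$ implies $|\beta(u)|e\leq\varepsilon\|\beta\|\,|u|$, so
the bounded operator $\Lambda$ is injective. It remains to show that it is onto.

Let $\Omega\in\mathcal{A}$. If $u$ vanishes on $B$, then the operator
$v\mapsto\one_{B}\Omega(u,v)$ is local. It is therefore multiplication by a
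function $b_{B}(u)$, supported in $B$, with
$\|b_{B}(u)\|_{\infty}\leq\|\Omega\|\|u\|$. This function is linear in $u$, and
$b_{B'}(u)=b_{B}(u)\one_{B'}$ for $B'\subseteq B$. For a countable partition
$\pi$ of $T$ and any $u\in X$, set
\[
\beta_{\pi}(u)=\sum_{B\in\pi}b_{B}(u\one_{B^{c}}).
\]
Then $\beta_{\pi}\in\Lin(X,L^{\infty})$ and $\|\beta_{\pi}\|\leq\|\Omega\|$.
Suppose that $\pi'$ refines $\pi$. On a set $B'\in\pi'$ contained in $B\in\pi$,
we have $\beta_{\pi'}(u)-\beta_{\pi}(u)=b_{B'}(u\one_{B\setminus B'})$. Hence
\[
\|\beta_{\pi'}(u)-\beta_{\pi}(u)\|_{\infty}\leq
\|\Omega\|\sup_{B\in\pi}\|u\one_{B}\|.
\]
By Lemma~\ref{lem:small}, the net $\beta_{\pi}(u)$ converges in $L^{\infty}$.
Its limit defines $\beta\in\Lin(X,L^{\infty})$, and $\beta(u)=b_{B}(u)$ on $B$
whenever $u$ vanishes on $B$. Consequently, $\Omega'=\Omega-\Lambda\beta$
satisfies $\Omega'(u,v)=0$ on $\{u=0\}$. Being alternating, $\Omega'$ is local
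in each variable, and so $\Omega'(u,v)=uv\,\Omega'(e,e)/e^{2}=0$.
\end{proof}

\section{Local statistical manifolds\label{sec:local}}

As in \cite{VC,La}, a Banach manifold is a set with an atlas of
parametrizations $\bx\colon U\to M$, where $U$ is open in a Banach space.
Different components may have different coordinate spaces. \textit{Smooth}
means $C^{\infty}$. A non-empty set $M\subseteq\Mm$ with a smooth Banach
manifold structure is called a \textit{local statistical manifold} if it
satisfies the four conditions below.
\begin{itemize}
\item[(lm1)] Every parametrization $\bx$ is G\^ateaux differentiable as a map
into $L^{1}$. Each derivative $\partial\bx(y)$ is an injective bounded
operator, and $y\mapsto\partial\bx(y)h$ is continuous for every $h$.
\end{itemize}
By the Uniform Boundedness Principle, $\partial\bx$ is then locally bounded, so
$\bx$ is locally Lipschitz into $L^{1}$. Hence the chain rule holds along every
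curve that has a one-sided derivative. We identify the tangent space at
$p=\bx(y)$ with the range $\mathcal{T}_{p}\subseteq L^{1}$ of $\partial\bx(y)$.
It carries a complete norm, defined up to equivalence.
\begin{itemize}
\item[(lm2)] For every $A\in\Sigma$, the set of pairs $(p,q)$ with
$[p,q]_{A}\in M$ is open in $M\times M$, and $(p,q)\mapsto[p,q]_{A}$ is smooth
on it.
\item[(lm3)] For every $p\in M$ there is a constant $C$ such that
$\|v\|\leq C\liminf_{n}\|v_{n}\|$ whenever $v_{n},v\in\mathcal{T}_{p}$ and
$v_{n}\to v$ in $L^{1}$.
\item[(lm4)] For every $p\in M$ and every set $A$ of positive measure, some
$v\in\mathcal{T}_{p}$ is essentially unbounded on $A$.
\end{itemize}

By a \textit{deformed exponential} we mean a function
$\varphi\colon T\times\R\to(0,\infty)$, measurable in $t$, such that
$\varphi(t,\cdot)$ has a continuous, positive derivative $\varphi'(t,\cdot)$
for a.e.\ $t$. It is \textit{full} if the range of $\varphi(t,\cdot)$ is
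$(0,\infty)$ for a.e.\ $t$. We write $\bphi(u)(t)=\varphi(t,u(t))$, and
similarly $\bphi'(u)$. Two deformed exponentials are \textit{equivalent} on a
set $B$ if there are measurable functions $a>0$ and $b$ such that
\[
\widetilde{\varphi}(t,s)=\varphi(t,a(t)s+b(t)),\qquad
\text{for a.e.\ }t\in B\text{ and all }s\in\R.
\]
When $B=T$ we simply call them equivalent.

We say that $\varphi$ \textit{represents $M$ at $p$} if $p=\bphi(c)$ for some
$c\in L^{0}$, and $u\mapsto\bphi(c+u)$ is a parametrization of $M$ on a ball of
an ideal space $X_{c}$. Comparing limits in $L^{1}$ with pointwise limits, we
see that $\mathcal{T}_{p}=\bphi'(c)X_{c}$. Thus $X_{c}$ is determined by
$\varphi$ and $p$, and (lm4) makes it diffuse. If $\varphi$ represents $M$ at
$p$, then so does every equivalent function, and $\varphi$ represents $M$ at
all points near $p$.

\begin{example}\label{ex:VC}
Let $\varphi$ be a full deformed exponential, convex in $s$. These are exactly
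the continuously differentiable functions that satisfy conditions (a1)--(a3) of
\cite{VC}. For $\bphi(c)\in\Mm$, consider the Musielak--Orlicz space
$L_{c}^{\varphi}$ of all $u\in L^{0}$ with finite norm
\[
\|u\|=\inf\{\lambda>0:\E[\bphi(c+|u|/\lambda)-\bphi(c)]\leq1\}.
\]
As in \cite{VC}, if $\|u\|<\lambda<1$, the inequalities
\begin{align*}
\bphi(c+u+(1-\lambda)|v|)&\leq\lambda\bphi(c+|u|/\lambda)+(1-\lambda)\bphi(c+|v|),\\
\bphi(c+\tfrac{1}{2}|v|)&\leq\tfrac{1}{2}\bphi(c+u+|v|)+\tfrac{1}{2}\bphi(c-u)
\end{align*}
show that $L_{c+u}^{\varphi}=L_{c}^{\varphi}$. So the maps
$u\mapsto\bphi(c+u)$, on the unit balls of these spaces, form an atlas of $\Mm$
whose transition maps are translations. Denote this manifold by
$\Mm^{\varphi}$. We check that it is a local statistical manifold.

The difference quotients at $u$ in the direction $v$ are dominated by
$\varepsilon^{-1}\bphi(c+u+\varepsilon|v|)$, so the G\^ateaux derivative is
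$v\mapsto v\bphi'(c+u)$. If $u_{n}\to u$, pass to a subsequence for which
$z=\sum_{n}|u_{n}-u|$ has small norm. Then $|v|\bphi'(c+u_{n})$ is dominated by
$\varepsilon^{-1}\bphi(c+u+z+\varepsilon|v|)$, which is integrable for small
$\varepsilon$. This gives (lm1). In coordinates, gluing is the bounded linear
map $(u,v)\mapsto u\one_{A}+v\one_{A^{c}}$, which gives (lm2). Fatou's Lemma
gives (lm3). Finally, a non-null set contains disjoint non-null sets $B_{n}$
with $\E[\bphi(c+n)\one_{B_{n}}]\leq2^{-n}$, and then
$\sum_{n}n\one_{B_{n}}\in L_{c}^{\varphi}$. This gives (lm4).

Newton's manifolds of finite measures \cite{Ne2} are also local statistical
manifolds. There $\mu$ is a probability measure, $\varphi$ is the inverse of
$x\mapsto x-1+\log x$, and the coordinate space is $L^{r}$, with
$2\leq r<\infty$.
\end{example}

\begin{example}
The parametrizations $u\mapsto pe^{u}$, for $u\in L^{\infty}$, define a
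structure on $\Mm$ that satisfies (lm1)--(lm3) but not (lm4). It is represented
at $p$ by both $p(t)e^{s}$ and $p(t)e^{s+s^{3}}$, which are not equivalent.
\end{example}

\begin{example}
Without (lm3), there may be no representing function at all. Let $T=[0,1]$, let
$Z$ be the Orlicz space of $e^{s}-1$, and let $T_{1},T_{2},\ldots$ be disjoint
intervals. The non-zero lattice seminorm
$\nu_{k}(z)=\inf\{\lambda>0:\E[e^{|z|/\lambda}\one_{T_{k}}]<\infty\}$ on $Z$
satisfies $\nu_{k}(|z|\vee|z'|)=\max(\nu_{k}(z),\nu_{k}(z'))$. By Kakutani's
representation of abstract $M$-spaces \cite[Theorem 1.b.6]{LT}, there is a
non-zero, $\nu_{k}$-continuous lattice homomorphism $\ell_{k}\colon Z\to\R$. It
vanishes on bounded functions, and for each $A$ the functional
$z\mapsto\ell_{k}(z\one_{A})$ equals $\ell_{k}$ or $0$. After rescaling
$\ell_{k}$, choose $z_{k}$ supported in $T_{k}$ with $\ell_{k}(z_{k})=1$ and
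$\|z_{k}\|_{Z}\leq2^{-k}$. Put $Y=\bigcap_{k}\ker\ell_{k}$ and
\[
h_{k}(a)=a+\frac{1-\cos ka}{2k},\qquad
\Gamma(y,a)=y+\sum_{k}h_{k}(a_{k})z_{k},\quad(y,a)\in Y\times c_{0}.
\]
Since $\sum_{k}k^{j}2^{-k}<\infty$ for all $j$, the map $\Gamma$ is smooth into
$Z$. Since $1/2\leq h_{k}'\leq3/2$, it is injective, has injective derivatives,
and has image $X=\{z\in Z:\ell_{k}(z)\to0\}$.

Equip $M=\{e^{z}:z\in X,\ \|z\|_{Z}<1\}$ with the parametrization
$\exp\circ\,\Gamma$. Condition (lm1) follows from Example~\ref{ex:VC}, and
(lm4) holds because $Y$ contains the closure of $L^{\infty}$ in $Z$. Gluing
takes each coordinate $a_{k}$ from a fixed one of its two arguments, and
$y=z-\sum_{k}h_{k}(a_{k})z_{k}$ then depends smoothly on them. So (lm2) holds.

Suppose that $\varphi$ represents $M$ at $1$. We may assume
$\bphi(0)=\bphi'(0)=1$. The coordinate space is then $X$, with the norm
$\|z\|_{Z}+\sup_{k}|\ell_{k}(z)|$, and $u\mapsto\log\bphi(u)$ is smooth into
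$Z$. The norms of $X$ and $Z$ agree on the functions $s\one_{B}$, so the proof
of Lemma~\ref{lem:degenerate} gives $\log\varphi(t,s)=s$. Hence $\Gamma$ is
differentiable at $0$ as a map into $X$. It follows that
$a\mapsto(h_{k}(a_{k}))_{k}$ is Fr\'echet differentiable at $0$ in $c_{0}$,
with the identity as derivative. This is false, because
$h_{k}(\pi/k)-\pi/k=1/k$.
\end{example}

\section{Construction of the deformed exponential\label{sec:construction}}

For the moment we assume only (lm1) and (lm2). Fix $p\in M$, and write
$X=\mathcal{T}_{p}$. Choose a parametrization $\bx\colon U\to M$, on a ball of
$X$, such that $\bx(0)=p$ and $\partial\bx(0)$ is the inclusion of $X$ in
$L^{1}$. Put $J_{y}=\partial\bx(y)$.

For $A\in\Sigma$ and $y\in U$, let $P_{A}(y)\in\Lin(X,X)$ be the derivative at
$z=y$ of the map $z\mapsto\bx^{-1}([\bx(z),\bx(y)]_{A})$. By (lm2), $P_{A}$ is
smooth on $U$, and the chain rule gives
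\begin{equation}
J_{y}P_{A}(y)=\one_{A}J_{y}.\label{eq:JP}
\end{equation}
Since $J_{y}$ is injective, $P_{A}(y)$ is finitely additive in $A$. Moreover,
$P_{A}(0)$ is multiplication by $\one_{A}$.

We first show that the smoothness is automatically uniform in $A$. We use two
theorems on finitely additive measures from a $\sigma$-algebra to a Banach
space \cite[Section I.3]{DU}. By the Dieudonn\'e--Grothendieck Theorem, such a
measure is bounded if its compositions with a separating family of continuous
linear functionals are bounded. By Nikod\'ym's Theorem, a family of bounded
measures that is bounded on each set is uniformly bounded.

\begin{lem}\label{lem:uniform}
Assume \textup{(lm1)} and \textup{(lm2)}. The map
$y\mapsto(P_{A}(y))_{A\in\Sigma}$ is smooth from $U$ into
$\ell^{\infty}(\Sigma;\Lin(X,X))$. Moreover, $\mathcal{T}_{p}$ is an ideal
space under an equivalent norm.
\end{lem}
\begin{proof}
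The functionals $h\mapsto\E[fJ_{y}h]$, for $f\in L^{\infty}$, separate the
points of $X$. By \eqref{eq:JP}, they take $A\mapsto P_{A}(y)h$ to the bounded
measures $A\mapsto\E[\one_{A}fJ_{y}h]$. Thus $\sup_{A}\|P_{A}(y)h\|<\infty$ for
every $h$, and so $\sup_{A}\|P_{A}(y)\|<\infty$.

Suppose that the measure $A\mapsto D^{k}P_{A}(y)$ is bounded for every $y$. For
fixed $y$ and $h$, the bounded measures
\[
A\mapsto n\bigl(D^{k}P_{A}(y+h/n)-D^{k}P_{A}(y)\bigr)
\]
converge on each set as $n\to\infty$. By Nikod\'ym's Theorem, their limit is
bounded. The Uniform Boundedness Principle, applied in $h$, shows that
$A\mapsto D^{k+1}P_{A}(y)$ is bounded. By induction this holds for all orders.

If $y_{n}\to y$, the sequence $D^{k}P_{A}(y_{n})$ is bounded for each $A$.
Nikod\'ym's Theorem gives $\sup_{n,A}\|D^{k}P_{A}(y_{n})\|<\infty$. Therefore
$\sup_{A}\|D^{k}P_{A}(\cdot)\|$ is locally bounded for every $k$, and the first
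assertion follows from Taylor's formula.

At $y=0$ we obtain $\|av\|\leq C\|a\|_{\infty}\|v\|$ for simple functions $a$.
Since $X$ is complete and continuously included in $L^{1}$, this extends to all
$a\in L^{\infty}$. The equivalent norm $\sup_{|a|\leq1}\|av\|$ makes $X$ an
ideal space.
\end{proof}

In the rest of this section, $M$ is a local statistical manifold. Thus $X$ is
diffuse. The next lemma is the only step of the construction that uses (lm3).

\begin{lem}\label{lem:frame}
After shrinking $U$, there is a smooth family of invertible operators
$V_{y}\in\Lin(X,X)$, with $V_{0}=I$, such that
\begin{equation}
V_{y}P_{A}(y)=\one_{A}V_{y},\qquad\text{for all }A\in\Sigma\text{ and }y\in U.
\label{eq:VP}
\end{equation}
\end{lem}
\begin{proof}
Let $K$ be the closure in $L^{1}$ of the unit ball of the ideal space $X$. This
set is bounded, closed, convex, and stable under multiplication by functions
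$|a|\leq1$. Hence it is the closed unit ball of an ideal space $\widehat{X}$,
with $X\subseteq\widehat{X}\subseteq L^{1}$. By (lm3), the norm of
$\widehat{X}$ is equivalent on $X$ to the given one. We use this norm from now
on, so that $X$ is a closed subspace of $\widehat{X}$.

Let $G\subseteq L^{\infty}$ be the multiplicative group of functions with
values $\pm1$. Being abelian, it has an invariant mean. Given a bounded family
$(z_{\sigma})_{\sigma\in G}$ in $L^{1}$, the mean of
$\sigma\mapsto\E[fz_{\sigma}]$ is a bounded linear functional of
$f\in L^{\infty}$. The Yosida--Hewitt decomposition \cite{YH} provides a
contractive projection of $(L^{\infty})^{*}$ onto $L^{1}$ that commutes with
multiplication by bounded functions. Let $m(z_{\sigma})\in L^{1}$ be the
projection of our functional. The operation $m$ is linear, contractive and
translation invariant. It fixes constant families, and
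$m(az_{\sigma})=a\,m(z_{\sigma})$ for $a\in L^{\infty}$.

The operation $m$ is also contractive for the norm of $\widehat{X}$. Indeed,
suppose that all $z_{\sigma}$ lie in $K$, and let $f\in L^{\infty}$ belong to
the polar of $K$. Then $\|fz_{\sigma}\|_{1}\leq1$, so that
$\|f\,m(z_{\sigma})\|_{1}\leq1$. The Bipolar Theorem gives
$m(z_{\sigma})\in K$.

Set $\rho_{y}(\sigma)=2P_{\{\sigma=1\}}(y)-I$. By \eqref{eq:JP}, $\rho_{y}$ is a
representation of $G$ on $X$. Define
\[
V_{y}v=m(\sigma\rho_{y}(\sigma)v),\qquad v\in X.
\]
By Lemma~\ref{lem:uniform}, $y\mapsto V_{y}$ is smooth into
$\Lin(X,\widehat{X})$, and $V_{0}$ is the inclusion. The invariance of $m$ gives
$V_{y}\rho_{y}(\tau)=\tau V_{y}$ for $\tau\in G$, which is \eqref{eq:VP}. Shrink
$U$ so that $\|V_{y}-V_{0}\|\leq1/4$.

It remains to show that $V_{y}$ takes values in $X$. Let $v\in X$, $z=V_{y}v$
and $A=\{|z|>2|v|\}$. Then $z\one_{A^{c}}\in X$. On $A$ we have
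$|z|\leq2|z-v|$, and hence $\|z\one_{A}\|\leq\frac{1}{2}\|v\|$. The vector
$v'=P_{A}(y)v\in X$ satisfies $V_{y}v'=z\one_{A}$. Therefore
\[
V_{y}v-V_{y}v'\in X,\qquad
\|v'\|\leq\tfrac{4}{3}\|V_{y}v'\|\leq\tfrac{2}{3}\|v\|.
\]
By iteration, $V_{y}v$ is at distance zero from the closed subspace $X$. Thus
$V_{y}\in\Lin(X,X)$, and it is invertible because $\|V_{y}-I\|\leq1/4$.
\end{proof}

The operators $V_{y}$ need not be the derivatives of a change of coordinates.
We show that they become so after multiplication by suitable bounded functions.

\begin{lem}\label{lem:integrate}
The parametrization $\bx$ can be chosen so that every $\partial\bx(y)$ is
multiplication by a measurable function.
\end{lem}
\begin{proof}
Consider the $X$-valued one-form $\theta_{y}=V_{y}$ on $U$ and, for $u\in X$,
the smooth vector field $\xi_{u}(y)=V_{y}^{-1}u$. Since $\theta(\xi_{u})=u$ is
constant,
\[
\Omega_{y}(u,v):=d\theta_{y}(\xi_{u}(y),\xi_{v}(y))=-V_{y}[\xi_{u},\xi_{v}](y).
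\]
We claim that $\Omega_{y}\in\mathcal{A}$. By \eqref{eq:JP} and \eqref{eq:VP},
the operator $J_{y}V_{y}^{-1}$ commutes with multiplication by indicator
functions. Suppose that $u$ and $v$ vanish on $B$. Then
$\one_{B}J_{y}\xi_{u}(y)=\one_{B}J_{y}\xi_{v}(y)=0$, so $\one_{B}\bx$ is
constant along the flows of $\xi_{u}$ and $\xi_{v}$. The commutator of these
flows at time $\sqrt{s}$ maps $y$ to $y+s[\xi_{u},\xi_{v}](y)+o(s)$. The chain
rule along this curve gives $\one_{B}J_{y}[\xi_{u},\xi_{v}](y)=0$. By
\eqref{eq:JP}, the bracket is in the kernel of $P_{B}(y)$, and by \eqref{eq:VP},
$\Omega_{y}(u,v)$ vanishes on $B$. This proves the claim.

By Lemma~\ref{lem:forms}(i), $\alpha_{y}=(\Lambda^{-1}\Omega_{y})\circ V_{y}$ is
a smooth $L^{\infty}$-valued one-form with $d\theta=\alpha\wedge\theta$. Since
$L^{\infty}$ is commutative, $\alpha\wedge\alpha=0$. Hence
\[
0=d(d\theta)=d\alpha\wedge\theta-\alpha\wedge\alpha\wedge\theta
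=d\alpha\wedge\theta.
\]
Lemma~\ref{lem:forms}(ii), applied to
$\gamma(u,v)=d\alpha_{y}(V_{y}^{-1}u,V_{y}^{-1}v)$, shows that $d\alpha=0$. By
the Poincar\'e Lemma on the ball $U$, we have $\alpha=dg$ for a smooth map
$g\colon U\to L^{\infty}$ with $g(0)=0$. Then
\[
d(e^{-g}\theta)=e^{-g}(d\theta-\alpha\wedge\theta)=0,
\]
so $e^{-g}\theta=d\chi$ for a smooth map $\chi\colon U\to X$ with $\chi(0)=0$.
Since $D\chi(0)=I$, the map $\bx\circ\chi^{-1}$ is a parametrization on some
ball. Its derivative at $\chi(y)$ is $J_{y}V_{y}^{-1}e^{g(y)}$. This operator is
local, hence a multiplication, and at $y=0$ it is the inclusion.
\end{proof}

\begin{prop}\label{pro:local}
For every $p\in M$, some deformed exponential represents $M$ at $p$.
\end{prop}
\begin{proof}
Take $\bx$ as in Lemma~\ref{lem:integrate}, and a positive $e\in X$. Replace $X$
by $X/e$ and $\bx$ by $y\mapsto\bx(ey)$. Now $X$ contains the constants, and
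$\partial\bx(y)$ is multiplication by $w_{y}=\partial\bx(y)1$. The map
$y\mapsto w_{y}$ is continuous into $L^{1}$, with $w_{0}=e$, and $w_{y}\neq0$
a.e.\ by injectivity. The formula
\begin{equation}
\bx(y')-\bx(y)=\int_{0}^{1}w_{y+s(y'-y)}\,(y'-y)\,ds\label{eq:ftc}
\end{equation}
shows that $\bx$ is local. So is $y\mapsto w_{y}$, since $w_{y}$ is the limit
of $(\bx(y+s)-\bx(y))/s$ as $s\to0$. Lemma~\ref{lem:cara} provides functions
$\varphi$ and $\omega$ on $T\times\R$, continuous in the second variable, with
$\bx(y)=\varphi(\cdot,y)$ and $w_{y}=\omega(\cdot,y)$.

Let $r$ be rational, and let $B$ satisfy $r\one_{B}\in U$. Apply \eqref{eq:ftc}
with $y=0$ and $y'=r\one_{B}$. The Riemann sums converge both in $L^{1}$ and
a.e., so
\[
\varphi(t,r)-\varphi(t,0)=\int_{0}^{r}\omega(t,s)\,ds
\]
for a.e.\ $t\in B$. By Lemma~\ref{lem:small} and continuity, for a.e.\ $t\in T$
this holds for all real $r$. Thus $\varphi'=\omega$.

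Suppose that $\omega(t,\cdot)$ has a zero in $[-n,n]$ for all $t$ in a non-null
set $A$. The least such zero $f(t)$ is measurable. Choose a non-null
$B\subseteq A$ with $y=f\one_{B}\in U$. Then $w_{y}=0$ on $B$, which is
impossible. Since $\omega(t,0)=e(t)>0$, it follows that $\varphi'(t,\cdot)>0$
for a.e.\ $t$. Finally, $\varphi(\cdot,r)=\bx(r\one_{B})>0$ on every $B$ with
$r\one_{B}\in U$. So $\varphi(\cdot,r)>0$ a.e.\ for each rational $r$, and
$\varphi>0$ by monotonicity.
\end{proof}

Although it was obtained from an arbitrarily small neighborhood of $p$, the
function $\varphi(t,\cdot)$ is defined on the whole line. This allows us to
compare the functions obtained at different points, even in different
components.

\begin{lem}\label{lem:compare}
Suppose that each of $\varphi$ and $\widetilde{\varphi}$ represents $M$ at some
point. Then they are equivalent on the set of all $t$ for which the ranges of
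$\varphi(t,\cdot)$ and $\widetilde{\varphi}(t,\cdot)$ intersect.
\end{lem}
\begin{proof}
The ranges are open intervals. So it suffices to consider a set $A$ on which
both contain a fixed rational number $r$. By Lemma~\ref{lem:small}, $A$ has a
countable partition into sets $B$ with the following property: replacing either
of the two given points by $r$ on $B$ produces a point in the image of its
parametrization. Fix such a $B$. Then $\varphi$ and $\widetilde{\varphi}$
represent $M$ at points $q$ and $\widetilde{q}$ that agree on $B$. Passing to
equivalent functions, we may assume
\[
q=\bphi(0),\qquad\widetilde{q}=\widetilde{\bphi}(0),\qquad
\bphi'(0)=\widetilde{\bphi}'(0).
\]
Let $X$ and $\widetilde{X}$ be the corresponding coordinate spaces.

By (lm2), the map $u\mapsto[\widetilde{\bphi}(u),q]_{B}$ is smooth from a ball
of $\one_{B}\widetilde{X}$ into $M$, and it takes $0$ to $q$. Near $0$ it
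therefore equals $\bphi(F(u))$, where $F$ is a smooth, local map into
$\one_{B}X$ with $F(0)=0$. Differentiating pointwise, we get $DF(0)u=u$. Hence
$\one_{B}\widetilde{X}\subseteq\one_{B}X$, and by symmetry these spaces
coincide. Lemma~\ref{lem:degenerate}, applied on the measure space $B$, gives
$F(u)=u$ near $0$. Now take $u=s\one_{B'}$, with $s$ rational and
$B'\subseteq B$ as in Lemma~\ref{lem:small}. We conclude that
$\widetilde{\varphi}(t,\cdot)=\varphi(t,\cdot)$ for a.e.\ $t\in B$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $M$ be a local statistical manifold which is connected or contains $\Pm$.
\begin{itemize}
\item[\textup{(i)}] There is a deformed exponential $\varphi$ that represents
$M$ at every point. If $M\supseteq\Pm$, then $\varphi$ is full.
\item[\textup{(ii)}] Every deformed exponential that represents $M$ at some
point is equivalent to $\varphi$.
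\item[\textup{(iii)}] The transition maps between the parametrizations
$u\mapsto\bphi(c+u)$ are translations. If $\bphi(c)$ and $\bphi(d)$ lie in the
same component of $M$, then $X_{c}=X_{d}$ and $d-c\in X_{c}$.
\end{itemize}
\end{thm}
\begin{proof}
For each $p\in M$, let $\varphi_{p}$ be given by Proposition~\ref{pro:local},
and let $I_{p}(t)$ be the range of $\varphi_{p}(t,\cdot)$. If $q$ is close to
$p$, then $q(t)\in I_{p}(t)\cap I_{q}(t)$ a.e. By Lemma~\ref{lem:compare}, the
equivalence class of $\varphi_{p}$ is thus locally constant in $p$. This proves
(i) when $M$ is connected.

Assume that $M\supseteq\Pm$, and suppose that $I_{p}(t)$ has an endpoint
$b(t)\in(0,\infty)$ for all $t$ in a non-null set $B$. We may take $b$
measurable, and shrink $B$ so that $\E[b\one_{B}]<1$ and $\mu(B^{c})>0$. Some
$q\in\Pm$ equals $b$ on $B$. For a.e.\ $t\in B$, the open interval $I_{q}(t)$
contains $b(t)$, and therefore meets $I_{p}(t)$. Lemma~\ref{lem:compare} gives
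$I_{p}(t)=I_{q}(t)\ni b(t)$, a contradiction. Hence every $\varphi_{p}$ is full,
and by the same lemma they are all equivalent. This completes the proof of (i).

Item (ii) is another application of Lemma~\ref{lem:compare}. For (iii), notice
that $X_{c+u}=X_{c}$ for all $u$ in the domain of the parametrization at
$\bphi(c)$. So the affine subspace $c+X_{c}$ of $L^{0}$ is locally constant on
$M$.
\end{proof}

Two limitations follow, which no choice of coordinates can remove.

\begin{cor}\label{cor:nogo}
Let $M$ be a local statistical manifold.
\begin{itemize}
\item[\textup{(i)}] There is no $p\in M$ for which $q\mapsto\frac{1}{2}(p+q)$
maps a neighborhood of $p$ into $M$ and is Fr\'echet differentiable at $p$.
\item[\textup{(ii)}] No connected component of $M$ contains $\Pm$.
\end{itemize}
\end{cor}
\begin{proof}
(i) Let $\varphi$ represent $M$ at $p=\bphi(0)$. In these coordinates the map
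would be local, with derivative $u\mapsto u/2$ at $0$.
Lemmas~\ref{lem:degenerate} and \ref{lem:small} would give
$2\varphi(t,s/2)=\varphi(t,0)+\varphi(t,s)$ for all $s$. Letting $s\to-\infty$,
we get $\inf_{s}\varphi(t,s)=\varphi(t,0)$, which contradicts $\varphi'>0$.

(ii) Suppose that some component contains $\Pm$. Take $\bphi(c)\in\Pm$, and a
set $A$ such that $A$ and $A^{c}$ are non-null. Choose $f\geq0$ in $L^{0}$ with
$\E[f\bphi'(c)\one_{A}]=\infty$. Some probability density equals $\bphi(c-f)$ on
$A$. By Theorem~\ref{thm:main}(iii), $f\one_{A}\in X_{c}$. This contradicts
$\bphi'(c)X_{c}\subseteq L^{1}$.
\end{proof}

\section{Manifolds of probability densities\label{sec:prob}}

Suppose now that a smooth Banach manifold structure is given only on $\Pm$.
Write $p(A)=\E[p\one_{A}]$, and call $A$ \textit{proper} if $A$ and $A^{c}$ are
non-null. The gluing $[p,q]_{A}$ belongs to $\Pm$ exactly when $p(A)=q(A)$. We
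therefore replace (lm2) by the following conditions.
\begin{itemize}
\item[(p1)] The functions $p\mapsto p(A)$ are smooth, and every
$\mathcal{T}_{p}$ is dense in $\{v\in L^{1}:\E[v]=0\}$.
\item[(p2)] For every proper $A$, the map $(p,q)\mapsto[p,q]_{A}$ is smooth on
the hypersurface $\{p(A)=q(A)\}$ of $\Pm\times\Pm$.
\end{itemize}
By (p1), if $A_{0},\ldots,A_{k}$ is a partition into non-null sets, then
$p\mapsto(p(A_{1}),\ldots,p(A_{k}))$ is a submersion. In particular, it has a
smooth local section through every point, and the set in (p2) is indeed a
hypersurface. These conditions hold for the exponential statistical manifold,
which is a smooth hypersurface of $\Mm^{\exp}$. For a general $\varphi$, the
total mass need not be a $C^{\infty}$ function on $\Mm^{\varphi}$. This is why
Theorem~\ref{thm:main} was formulated for unnormalized densities.

\begin{thm}\label{thm:prob}
Suppose that a smooth Banach manifold structure on $\Pm$ satisfies
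\textup{(lm1)}, \textup{(lm3)}, \textup{(lm4)}, \textup{(p1)} and
\textup{(p2)}. Then it is a smooth hypersurface of a local statistical manifold,
whose deformed exponential $\varphi$ is full and has the following property.

For each $p=\bphi(c)\in\Pm$ there is a diffuse ideal space $X_{c}$, with
$\bphi'(c)X_{c}\subseteq L^{1}$, such that, for every positive $u_{0}\in X_{c}$,
the map
\[
u\mapsto\bphi(c+u-\psi(u)u_{0})
\]
is a parametrization of $\Pm$ at $p$. Here $u$ ranges over a neighborhood of $0$
in $H_{c}=\{u\in X_{c}:\E[u\bphi'(c)]=0\}$, and the normalizing function $\psi$
is smooth.

Any two deformed exponentials with this property are equivalent.
\end{thm}
\begin{proof}
Fix a proper set $A$. Let $N_{A}$ be the set of restrictions to $A$ of
probability densities, that is, of positive functions $g$ on $A$ with $g(A)<1$.
Let $\gamma\colon I\to\Pm$ be a smooth local section of $p\mapsto p(A)$. By (p2),
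\[
R_{\gamma}(p)=[p,\gamma(p(A))]_{A}
\]
is a smooth idempotent map of the open set $\{p:p(A)\in I\}$ into itself. The
image of such a map is a submanifold \cite{Ca}. Restriction to $A$ identifies
this image with $\{g\in N_{A}:g(A)\in I\}$. For two sections $\gamma_{1}$ and
$\gamma_{2}$, the identifications differ by the smooth maps $R_{\gamma_{1}}$ and
$R_{\gamma_{2}}$. We thus obtain a smooth structure on $N_{A}$, for which the
restriction $\Pm\to N_{A}$ is smooth and has a smooth local section
$g\mapsto\widehat{g}$ through every point of $\Pm$.

The tangent vectors to the image of $R_{\gamma}$ at $p$ are the functions
$v\one_{A}+\E[v\one_{A}]\gamma'(p(A))\one_{A^{c}}$, with
$v\in\mathcal{T}_{p}$. They are determined by their restrictions to $A$,
continuously in $L^{1}$. Hence $N_{A}$ inherits (lm1), (lm3) and (lm4).

To verify (lm2), split $A$ into non-null sets $B$ and $C$. The gluing of
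$g,h\in N_{A}$ along $B$ belongs to $N_{A}$ if and only if $g(B)+h(C)<1$, which
is an open condition. Near such a pair, choose a smooth local section $\eta$ of
$p\mapsto(p(B),p(C))$. Then $[g,h]_{B}$ is the restriction to $A$ of
\[
\bigl[\widehat{g},\,[\widehat{h},\eta(g(B),h(C))]_{C}\bigr]_{B},
\]
which is smooth in $(g,h)$ by two applications of (p2).

It follows that $M=N_{A}\times N_{A^{c}}=\{p\in\Mm:p(A)<1,\ p(A^{c})<1\}$ is a
local statistical manifold containing $\Pm$. The total mass is a smooth function
on $M$ without critical points, so $\Pm$ is a hypersurface. Its induced
structure is the given one, because the two restriction maps are smooth and so
is their inverse $(g,h)\mapsto[\widehat{g},\widehat{h}]_{A}$. Now apply
Theorem~\ref{thm:main}. The Implicit Function Theorem, applied to the equation
$\E[\bphi(c+u-\lambda u_{0})]=1$ on $H_{c}\times\R$, gives $\psi$ and the
parametrization.

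Let $\widetilde{\varphi}$ be another function with the stated property, and fix
$p$. Passing to equivalent functions, assume $c=\widetilde{c}=0$ and
$\bphi'(0)=\widetilde{\bphi}'(0)$. Since tangent vectors have integral zero,
$D\psi(0)=0$ and $\mathcal{T}_{p}=\bphi'(0)H_{0}$. The same holds for
$\widetilde{\varphi}$, so $H_{0}=\widetilde{H}_{0}$. As $\mu$ is non-atomic,
every element of $X_{0}$ has the same modulus as an element of $H_{0}$, and
likewise for $\widetilde{X}_{0}$. Thus $X_{0}=\widetilde{X}_{0}$, and we can use
the same $u_{0}$ for both functions. Put
\[
f(t,\cdot)=\varphi(t,\cdot)^{-1}\circ\widetilde{\varphi}(t,\cdot),\qquad
y(u)=u-\widetilde{\psi}(u)u_{0}.
\]
The map $u\mapsto f(\cdot,y(u))$ is the transition map followed by
$v\mapsto v-\psi(v)u_{0}$. So it is smooth into $X_{0}$, and pointwise
differentiation shows that its derivative at $0$ is the inclusion. Hence
\begin{equation}
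\|f(\cdot,y(u))-y(u)\|=o(\|u\|).\label{eq:littleo}
\end{equation}

Suppose that $f(t,\cdot)$ differs from the identity on a non-null set. Then
there are $s\in\R$, $\delta>0$ and a non-null set $B$, on which $u_{0}$ is
bounded, such that $|f(t,s')-s'|\geq\delta$ for $t\in B$ and
$|s'-s|\leq\delta$. Take non-null sets $B_{n}\subseteq B$ with
$\|\one_{B_{n}}\|\to0$, and let $u_{n}$ be the projection of $s\one_{B_{n}}$
onto $H_{0}$ along $u_{0}$. Then $\|u_{n}\|=O(\|\one_{B_{n}}\|)$, and
$y(u_{n})=s\one_{B_{n}}-\lambda_{n}u_{0}$ with $\lambda_{n}\to0$. For large $n$,
the left side of \eqref{eq:littleo} at $u_{n}$ is at least
$\delta\|\one_{B_{n}}\|$. This contradiction proves the uniqueness.
\end{proof}

In this theorem $u_{0}$ may depend on the component. Condition (a4) of \cite{VC}
asks for a single positive $u_{0}$ such that $\bphi(c+\lambda u_{0})$ is
integrable for all $\lambda>0$ and all $\bphi(c)\in\Pm$. That is a further
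growth restriction on $\varphi$, studied in \cite{VAC}, which our assumptions do
not impose.

\section{Hilbert manifolds\label{sec:hilbert}}

For separable or reflexive coordinate spaces, conditions (lm3) and (lm4) reduce
to a non-degeneracy requirement. We say that $M$ has \textit{full support} if
there is no $p\in M$ for which all elements of $\mathcal{T}_{p}$ vanish on a
common non-null set. We say that $M$ is \textit{closed under gluing} if
$[p,q]_{A}\in M$ for all $p,q\in M$ and $A\in\Sigma$.

\begin{thm}\label{thm:hilbert}
Consider the connected smooth Banach manifolds $M\subseteq\Mm$ that satisfy
\textup{(lm1)} and \textup{(lm2)}, have full support, and are closed under
gluing.
\begin{itemize}
\item[\textup{(i)}] If the coordinate space of $M$ contains no isomorphic copy
of $\ell^{\infty}$, then $M$ is a local statistical manifold. Moreover, there
are a deformed exponential $\varphi$ and an ideal space $X$ such that
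$\bphi\colon X\to M$ is a diffeomorphism.
\item[\textup{(ii)}] Those modelled on a Hilbert space are exactly the sets
$\bphi(L^{2})$, with the single parametrization $\bphi$, where $\varphi$ is a
deformed exponential such that
\begin{equation}
\varphi(\cdot,0)\in L^{1}\quad\text{and}\quad\varphi'(t,s)\leq a(t)+b|s|,
\label{eq:growth}
\end{equation}
for some $a\in L^{2}$ and some constant $b\geq0$.
\end{itemize}
\end{thm}
\begin{proof}
(i) By Lemma~\ref{lem:uniform}, each $\mathcal{T}_{p}$ is an ideal space. An
ideal space without copies of $\ell^{\infty}$ is order continuous
\cite[Proposition 1.a.7]{LT}, that is, dominated a.e.\ convergence implies
convergence in norm. If $v_{n}\to v$ a.e., then $|v_{n}|\wedge|v|\to|v|$ in
norm, and (lm3) follows by passing to subsequences. If (lm4) failed, full
support would give a non-null set $B$ with
$\one_{B}\mathcal{T}_{p}=L^{\infty}(B)$, and this space contains
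$\ell^{\infty}$. So Theorem~\ref{thm:main} applies.

Normalize $\varphi$ so that $\bphi(0)\in M$, and put $X=X_{0}$. By
Theorem~\ref{thm:main}(iii), $\bphi$ is a diffeomorphism from an open set
$O\subseteq X$ onto $M$. The set $O$ contains a ball and is closed under gluing.
Let $u\in X$. Since $X$ is order continuous and $\mu$ is non-atomic, $T$ has a
finite partition into sets $B$ with $u\one_{B}\in O$. Gluing these functions
shows that $u\in O$. Hence $O=X$.

(ii) Suppose that $X$ is isomorphic to a Hilbert space. Averaging the inner
product by an invariant mean on the group $G$ of signs, we may assume that
disjointly supported functions are orthogonal. For a positive $e\in X$, the set
function $B\mapsto\|e\one_{B}\|^{2}$ is then a measure equivalent to $\mu$. Write
it as $\E[w^{2}e^{2}\one_{B}]$, with $w>0$. Then $\|u\|^{2}=\E[w^{2}u^{2}]$ when
$u/e$ is simple. Such functions are dense in both $X$ and $L^{2}/w$, so
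$X=L^{2}/w$. Replacing $\varphi$ by an equivalent function, we obtain $X=L^{2}$.

By (lm1), multiplication by $\bphi'(u)$ maps $L^{2}$ into $L^{1}$, for every
$u\in L^{2}$. Thus $\bphi'$ maps $L^{2}$ into $L^{2}$. By Krasnosel'ski\u{\i}'s
Theorem \cite[Chapter 3]{AZ}, over a non-atomic measure this is equivalent to
the inequality in \eqref{eq:growth}, and it implies that
$\bphi'\colon L^{2}\to L^{2}$ is continuous.

Conversely, \eqref{eq:growth} gives $\bphi(u)\leq\bphi(0)+a|u|+bu^{2}$, so
$\bphi$ maps $L^{2}$ injectively into $\Mm$. The continuity of $\bphi'$ gives
(lm1), the positivity of $\varphi'$ gives full support, and gluing is a bounded
linear map in these coordinates.
\end{proof}

\section{Divergence\label{sec:div}}

Let $M\supseteq\Pm$ be a local statistical manifold, and let $\varphi$ be given
by Theorem~\ref{thm:main}. By Theorem~\ref{thm:prob}, this includes the setting
of Section~\ref{sec:prob}. For $p=\bphi(c)$ and $q=\bphi(d)$ in the same
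component, define
\[
\mathcal{D}(p\mathbin{\Vert}q)=\E[q-p-(d-c)\bphi'(c)].
\]
This is finite by Theorem~\ref{thm:main}(iii). The function $(d-c)\bphi'(c)$
does not change when $\varphi$ is replaced by an equivalent function. Therefore
\textit{$\mathcal{D}$ depends only on the differentiable structure}. For
probability densities,
\[
\mathcal{D}(p\mathbin{\Vert}q)=
\E\biggl[\frac{\bphi^{-1}(p)-\bphi^{-1}(q)}{(\bphi^{-1})'(p)}\biggr].
\]
Dividing by $\E[u_{0}\bphi'(c)]$ gives the formula for the $\varphi$-divergence
in \cite{VC}. For $\varphi=\exp$ we obtain the Kullback--Leibler divergence.

The convexity of $\varphi$ does not follow from (lm1)--(lm4). For instance,
$\varphi(s)=\exp(s+\frac{1}{20}\sin10s)$ is not convex. Both $\varphi$ and
$\varphi'$ are comparable to $\exp$, so the verification in Example~\ref{ex:VC}
applies to it, with the coordinate spaces $L_{c}^{\exp}$. Convexity is instead
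detected by the sign of $\mathcal{D}$.

For convex $\varphi$ and $u_{0}$ satisfying (a4), recall from \cite{VC} that the
$\varphi$-family $\mathcal{F}_{c}^{\varphi}$ consists of the probability
densities \eqref{eq:family} for which $\E[u\bphi'(c)]=0$ and
$\bphi(c+\lambda u)$ is integrable for all $\lambda$ in a neighborhood of
$[0,1]$.

\begin{thm}\label{thm:div}
Let $M\supseteq\Pm$ be a local statistical manifold, with deformed exponential
$\varphi$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $\mathcal{D}(p\mathbin{\Vert}q)\geq0$ for all probability
densities $p$ and $q$ in some neighborhood of one point of $\Pm$;
\item[\textup{(ii)}] $\mathcal{D}$ is non-negative on every component of $M$;
\item[\textup{(iii)}] $\varphi(t,\cdot)$ is convex for a.e.\ $t$.
\end{itemize}
In this case $X_{c}\subseteq L_{c}^{\varphi}$ for every $\bphi(c)\in M$, and the
inclusion $M\to\Mm^{\varphi}$ is smooth. If, in addition, $u_{0}$ satisfies
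\textup{(a4)}, then the probability densities in any one component of $M$ belong
to a single $\varphi$-family.
\end{thm}
\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate. Suppose
that (iii) fails, and let $\bphi(c)\in\Pm$ be arbitrary. There are rationals
$r,s$, a number $\delta>0$ and a proper set $A$ on which $\bphi(c)$,
$\bphi(c+r)$ and $\bphi(c+s)$ are bounded and
\[
\bphi(c+s)-\bphi(c+r)-(s-r)\bphi'(c+r)\leq-\delta.
\]
Choose non-null sets $B_{n}\subseteq A$ such that $\mu(B_{n})\to0$ and
$\|\one_{B_{n}}\|\to0$ in $X_{c}$. For a positive $e\in X_{c}$, the function
$k(\lambda)=\E[\bphi(c+\lambda e)\one_{A^{c}}]$ is continuously differentiable
near $0$, with $k'(0)>0$. Hence, for large $n$, there are numbers $\lambda_{n}$
and $\lambda_{n}'$, both $O(\mu(B_{n}))$, for which
\[
p_{n}=\bphi(c+r\one_{B_{n}}+\lambda_{n}e\one_{A^{c}}),\qquad
q_{n}=\bphi(c+s\one_{B_{n}}+\lambda_{n}'e\one_{A^{c}})
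\]
are probability densities. Both sequences converge to $\bphi(c)$ in $M$, and
\begin{align*}
\mathcal{D}(p_{n}\mathbin{\Vert}q_{n})
&\leq-\delta\mu(B_{n})+k(\lambda_{n}')-k(\lambda_{n})
-k'(\lambda_{n})(\lambda_{n}'-\lambda_{n})\\
&=-\delta\mu(B_{n})+o(\mu(B_{n})).
\end{align*}
So (i) fails.

Now assume (iii). If $u\in X_{c}$, then $\bphi(c+\lambda|u|)$ belongs to $M$ for
small $\lambda>0$, and so it is integrable. Thus
$X_{c}\subseteq L_{c}^{\varphi}$. In coordinates, the map $M\to\Mm^{\varphi}$ is
this continuous linear inclusion.

Finally, let $\bphi(c)$ and $\bphi(d)$ be probability densities in the same
component, and put $v=d-c$. Since $v\in X_{c}=X_{d}$, the function
$\bphi(c+\lambda v)$ is integrable for $\lambda$ near $0$ and near $1$. By
convexity, it is integrable for $\lambda$ in an open interval $I\supseteq[0,1]$.
By (a4), $u_{0}\in L_{c}^{\varphi}$, so we can choose $a\in\R$ such that
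$u=v+au_{0}$ satisfies $\E[u\bphi'(c)]=0$. For $\lambda\in I$, take
$\tau\in(0,1)$ with $\lambda/\tau\in I$. Then
\[
\bphi(c+\lambda u)\leq\tau\bphi\Bigl(c+\frac{\lambda}{\tau}v\Bigr)
+(1-\tau)\bphi\Bigl(c+\frac{|\lambda a|}{1-\tau}u_{0}\Bigr),
\]
and the right side is integrable. Therefore $\bphi(d)=\bphi(c+u-au_{0})$ belongs
to $\mathcal{F}_{c}^{\varphi}$.
\end{proof}

\end{document}
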